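# The Best Mixture of Branching Rules Versus the Smallest Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-bound usually scores a variable by its two *gains*, the amounts by which branching on it lowers the LP bound. Balcan, Dick, Sandholm, and Vitercik showed that a nearly optimal mixture of scoring rules can be learned from samples. We ask how the optimal mixture compares with the smallest tree in the most favorable case, where the gains never change during the search. Suppose there are $n$ binary variables and the smallest tree has size $S$. We prove that the optimally tuned linear scoring rule has worst-case tree size $S^{(1/2+o(1))\ln n/\ln\ln n}$, up to a factor $O(n)$. The lower bound survives retuning at every node, while the upper bound is attained by a weight that depends only on $n$. Mixing in the product, most fractional, and entropic rules changes at most the constant, and on random instances every mixture loses an exponential factor. In contrast, we prove that the parameter-free ratio rule of Le Bodic and Nemhauser builds a tree of size at most $nS$. We extend this guarantee to any mixed integer program whose gains are estimated within a factor $\alpha$, where the bound is $nS^{\alpha^2}$, and give an analogue for programs made of independent blocks.

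## 1 Introduction

The running time of branch-and-bound (B&B) on a mixed integer linear program (MILP) depends heavily on the choice of branching variables. Solvers typically estimate the drop in the LP bound in each child and combine the smaller gain $\ell$ and the larger gain $r$ into a score. The linear rule $\mu\ell+(1-\mu)r$ and the product rule $\ell r$ are the standard choices.

Balcan et al. [2018] proposed learning the weight $\mu$, or more generally a convex combination of scoring rules, from sample instances. They proved that the learned mixture is nearly as good as the best mixture. In this work, we study how good the best mixture is.

A mixture can fail for two reasons. The gains at a node may be a poor guide to what happens deeper in the tree, or the mixture may combine accurate gains badly. We isolate the second reason by studying *separable* instances, which consist of independent blocks with one binary variable each. Here the gains are the same at every node, and they determine every LP bound in the search.

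We show that even this information is not enough for a mixture. Call $D$ the *exponent* of a rule if it is the least number such that the rule builds a tree of size at most $enS^D$ on every separable instance with $n$ binary variables, where $S$ is the size of the smallest tree. Let $H$ be the binary entropy in nats and let $h(\mu)=H(\max\{\mu,1/2\})$. We obtain the following exponents.

| Rule | Exponent |
|---|---|
| Product rule, or linear rule with $\mu=1$ | at least $n^{0.3-o(1)}$ |
| Linear rule, fixed $\mu<1$ | $(1+o(1))\frac{1-\mu}{h(\mu)}\ln n$ |
| Linear rule, best $\mu$ for each instance or each node | $(\frac12+o(1))\frac{\ln n}{\ln\ln n}$ |
| Linear rule, $\mu=1-(\ln\ln n/\ln n)^2$ | $(\frac12+o(1))\frac{\ln n}{\ln\ln n}$ |
| Best mixture of the linear, product, most fractional, and entropic rules | $\Theta(\frac{\ln n}{\ln\ln n})$ |
| Ratio rule | at most $1$ |

Thus no amount of training data makes these mixtures polynomially competitive. Nor is the loss confined to designed instances: on random separable instances, every polynomial score of bounded degree loses a factor $e^{\Omega(n)}$.

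The last row shows that the linear rules do contain what is needed. The ratio score is their lower envelope, after each is divided by the entropy of its weight. Our guarantee for it does not require separability. It holds for any MILP and any sufficiently accurate source of gain estimates, including sources that depend on the history of the search. The proof double counts pairs consisting of a node of the rule's tree and a leaf of the smallest tree.

### 1.1 Related work

Balcan et al. [2022] and Cheng and Basu [2025] extend the sample complexity bounds of Balcan et al. [2018] to richer policies, and Sharma [2026] studies the computational cost of tuning. These works compare a configuration with the best one in its class. We compare the class with the smallest tree.

Dey et al. [2024] bound the tree size of strong branching on vertex cover and show that it can be exponentially suboptimal in general. Cheng and Basu [2026] show that small additive score errors can inflate the tree exponentially.

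The closest work is that of Le Bodic and Nemhauser [2017], who introduce an abstract model with fixed gains and propose the ratio rule. When variables may be reused without limit, they prove that the best ratio determines the growth rate of the smallest tree as the gap tends to infinity. They also exhibit two variables that the product rule and the default linear rule rank wrongly. When each variable may be used only once, as in a binary MILP, they prove that computing $S$ is #P-hard and ask about approximation. Anderson et al. [2021] strengthen the hardness result and show that an optimal tree may have to branch on a dominated variable. To our knowledge, Theorem 3.6 is the first approximation guarantee for a scoring rule in the single-use model, and the exponent of the tuned linear rule has not been studied.

We borrow several tools. The ratio and its entropy formula are classical: they describe the capacity of a channel whose symbols have unequal durations [Shannon, 1948]. Counting leaves by weighting edges underlies the theory of Kullmann [2009]. Section 5 adapts the index of Gittins [1979] and the prevailing charge of Weber [1992]; Denardo et al. [2007] study multiplicative bandit indices.

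## 2 Tree search

### 2.1 Mixed integer linear programs

Let $Q$ be a feasible maximization MILP with binary variables $x_1,\dots,x_n$, any number of continuous variables, and a bounded LP relaxation. A *node* $v$ is a partial assignment, viewed as a set of pairs $(i,b)$ meaning $x_i=b$. Its LP value is $\breve c_v$.

Fix a *cutoff* $z$ that is at least the optimal value of $Q$. Unless we say otherwise, $z$ equals the optimal value. A node is *open* if $\breve c_v>z$ and *closed* otherwise. Subsets of open nodes are open, and complete assignments are closed. We assume that the *gap* $G=\breve c_\emptyset-z$ is positive.

A *B&B tree* $\mathcal T$ starts at $\emptyset$, branches on a free variable at each open node, and stops at closed nodes. Its size $|\mathcal T|$ is its number of leaves, and $S\geq 2$ denotes the minimum size. This models B&B started with an incumbent of value $z$, as in Le Bodic and Nemhauser [2017]. Without an incumbent, B&B must still branch on every open node it creates, so our lower bounds carry over.

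The *gains* of a free variable $x_i$ at $v$ are $\Delta_i^b(v)=\breve c_v-\breve c_{v\cup\{(i,b)\}}$ for $b\in\{0,1\}$. We write $\ell$ for the smaller, $r$ for the larger, and $d=r-\ell$.

**Example 2.1 (Separable instances).** Given numbers $0<\ell_i\le r_i$, consider

$$\begin{array}{lll}\text{maximize}&\sum_{i=1}^n y_i\\ \text{subject to}& y_i\le \ell_i(2x_i-1),\quad y_i\le r_i(1-2x_i)&\forall i\in[n]\\ &x_i\in\{0,1\},\quad y_i\in\mathbb R&\forall i\in[n].\end{array}$$

The LP sets every free $x_i$ to $1/2$ and the corresponding $y_i$ to $0$. At every node, $\Delta_i^0=\ell_i$ and $\Delta_i^1=r_i$. The gap is $G=\sum_i\ell_i$, and a node is open exactly when its total gain is less than $G$. Raising the cutoff gives any smaller gap, which is the single-use model of Le Bodic and Nemhauser.

### 2.2 Variable selection

A scoring rule branches on the free variable of highest score, with ties going to the smallest index.

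**Linear and product rules.** The linear rule [Linderoth and Savelsbergh, 1999] has score $\mu\ell+(1-\mu)r=\ell+(1-\mu)d$, where $\mu\in[0,1]$. The product rule [Achterberg, 2009] has score $\ell r$. We omit the floor of $10^{-6}$ that solvers place under each factor. The instances of Section 3.2 can be scaled so that it never binds.

**Standard mixtures.** A *standard mixture* is a convex combination of $\ell$, $r$, $\ell r$, the most fractional score, and the entropic lookahead score [Gilpin and Sandholm, 2011], as defined by Balcan et al. [2018, Section 2.1.2]. The last two depend only on the LP values of the binary variables at a node and its children. On a separable instance, they give all free variables the same score.

**Ratio rule.** For $\ell>0$, let $\rho(\ell,r)$ be the unique $\rho>0$ satisfying
$$e^{-\ell/\rho}+e^{-r/\rho}=1,$$
and let $\rho(0,r)=0$. The ratio rule has score $\rho$. Le Bodic and Nemhauser equivalently minimize $e^{1/\rho}$.

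**Lemma 2.2.** *For $0<\ell\le r$,*
$$\rho(\ell,r)=\min_{0<\mu<1}\frac{\mu\ell+(1-\mu)r}{H(\mu)}.$$
*Moreover, $h(\mu)\rho(\ell,r)\le\mu\ell+(1-\mu)r$ for all $\mu\in[0,1)$.*

*Proof.* Let $p=e^{-\ell/\rho}$. By Gibbs' inequality,
$$\mu\ell+(1-\mu)r=\rho\left(\mu\ln\tfrac1p+(1-\mu)\ln\tfrac1{1-p}\right)\ge\rho H(\mu),$$
with equality at $\mu=p$. For $\mu<1/2$, the linear score is at least its value at $\mu=1/2$. ∎

## 3 Guarantees relative to the smallest tree

We first state the problem and derive an estimate of $S$. We then prove lower bounds for mixtures, followed by upper bounds for the linear and ratio rules.

### 3.1 Problem statement

We wish to bound, in terms of $n$ and $S$, the smallest tree that a family of rules can build on an instance. We allow the weights to depend on the instance. This corresponds to learning from a distribution supported on one instance, so our lower bounds apply to every learner that outputs a mixture, whatever its sample size.

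We repeatedly use the following *Kraft inequalities*, which hold by induction. Give each edge of a finite tree a nonnegative weight, and give each node the product of the weights on its path from the root. If the weights leaving every internal node sum to at least $1$, the leaves have total weight at least $1$. If they sum to exactly $1$, the leaves have total weight $1$ and the nodes at any one depth have total weight at most $1$.

For a separable instance and $\lambda>0$, define
$$\zeta_i(\lambda)=e^{-\lambda\ell_i}+e^{-\lambda r_i},\qquad F(\lambda)=\lambda G+\sum_{i}\min\{0,\ln\zeta_i(\lambda)\}.$$
Note that $\zeta_i(\lambda)\ge1$ exactly when $\rho(\ell_i,r_i)\le1/\lambda$.

**Lemma 3.1.** *The following hold for every separable instance, every cutoff, and every $\lambda>0$.*

1. *Every B&B tree $\mathcal T$ has a leaf whose set $P$ of fixed variables satisfies $|\mathcal T|\ge e^{\lambda G}\prod_{i\in P}\zeta_i(\lambda)$.*
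2. *For every $P\subseteq[n]$, at most $e^{\lambda G}\prod_{i\in P}\zeta_i(\lambda)$ assignments to $P$ are open.*
3. *$e^{\sup F}\le S\le1+ne^{\sup F}$.*

*Proof.* For part 1, give an edge that sets $x_i=b$ the weight $e^{-\lambda\Delta_i^b}/\zeta_i(\lambda)$. Some leaf has weight at least $1/|\mathcal T|$, and its total gain is at least $G$.

For part 2, the product is the sum of $e^{-\lambda g}$ over the total gains $g$ of all assignments to $P$. Each open assignment contributes more than $e^{-\lambda G}$.

Part 1 implies the lower bound in part 3. For the upper bound, branch in order of decreasing $\rho$. At depth $t<n$, apply part 2 to the first $t$ variables, with $1/\lambda$ equal to the ratio score of the next variable. This bounds the number of internal nodes at that depth by $e^{F(\lambda)}$. ∎

When the cutoff is the optimal value, $G=\sum_i\ell_i$, so
$$F(\lambda)=\sum_i f_i(\lambda),\qquad f_i(\lambda)=\min\left\{\lambda\ell_i,\ \ln\left(1+e^{-\lambda d_i}\right)\right\}\ge0.\tag{1}$$

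### 3.2 Impossibility results for learned mixtures

In the next two theorems, $n$ is sufficiently large and $s$ is any number with $\ln n\le s\le\ln^2n$. The full proofs are in Appendix A.

**Theorem 3.2.** *For each $k\in\{2,3\}$, there is a separable instance with $n$ binary variables and $S\le ne^{(1+o(1))s}$ on which*
$$|\mathcal T|\ge\exp\left(\left(\frac1k-o(1)\right)\frac{s\ln n}{\ln\ln n}\right).$$
*For $k=2$, this holds for every tree $\mathcal T$ built by the linear rule. For $k=3$, it holds for every tree built by a standard mixture. In both cases, the weights may be chosen arbitrarily at every node.*

With $s=\ln n$, the smallest tree has size at most $n^{2+o(1)}$ and every mixture builds a superpolynomial tree. With $s=\ln^2n$, we have $\ln S\le(1+o(1))s$, which gives the lower bounds on the exponents in Section 1.

*Proof sketch.* The instance has three types of variables. Those of type C close almost all of the gap, and a small tree branches on them first. Type A has a slightly larger $r$ than type C and a negligible $\ell$. Type B has a much larger $\ell$ but a small $r$. We arrange that a convex combination of A and B strictly dominates C, so every mixture prefers A or B to C. It must therefore exhaust one of these two types while the gap is still wide, and either choice creates many open nodes. ∎

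Fixed rules do worse.

**Theorem 3.3.**

1. *For each fixed $\mu\in[0,1)$, there is a separable instance with $S\le ne^{(1+o(1))s}$ on which the linear rule builds a tree of size at least $\exp\big((1-o(1))\frac{1-\mu}{h(\mu)}s\ln n\big)$.*
2. *There is a separable instance with $S\le n^2$ on which the product rule and the linear rule with $\mu=1$ both build trees of size at least $2^{n^{0.3}}$.*

### 3.3 Tree size guarantees

#### 3.3.1 The linear rule

A single bound matches both Theorem 3.2 for $k=2$ and the first part of Theorem 3.3.

**Theorem 3.4.** *On every separable instance, the linear rule with weight $\mu\in[0,1)$ builds a tree of size at most $enS^{D}$, where*
$$D=\frac{(1-\mu)\ln n}{h(\mu)}+\frac{2}{\sqrt{h(\mu)}}.$$
*For $\mu=1-(\ln\ln n/\ln n)^2$, we have $D=(\frac12+o(1))\ln n/\ln\ln n$.*

*Proof.* Write $\theta=1-\mu$ and $h=h(\mu)<1$. The rule branches in a fixed order. Fix a depth $t<n$. Let $P$ be the first $t$ variables and let $\tau$ be the score of the next one. Set $\lambda=(\theta\ln n+\sqrt h)/\tau$. By Lemma 3.1, the number $N_t$ of internal nodes at depth $t$ satisfies
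$$\ln N_t\le\lambda\sum_{i\notin P}\ell_i+\sum_{i\in P}\ln\left(1+e^{-\lambda d_i}\right).\tag{2}$$

If $i\notin P$, Lemma 2.2 gives $\rho(\ell_i,r_i)\le\tau/h$, so $f_i(h/\tau)=h\ell_i/\tau$. By (1) and Lemma 3.1,
$$\sum_{i\notin P}\ell_i\le\frac\tau hF(h/\tau)\le\frac\tau h\ln S.$$

If $i\in P$, then $\ell_i+\theta d_i\ge\tau$, so $\lambda d_i\ge\ln n$ or $\lambda\ell_i\ge\sqrt h$. In the first case, $\ln(1+e^{-\lambda d_i})\le1/n$. In the second case, $\ln(1+e^{-\lambda d_i})<1\le\lambda\ell_i/\sqrt h$, and hence $\ln(1+e^{-\lambda d_i})\le f_i(\lambda)/\sqrt h$. The second sum in (2) is therefore at most $1+(\ln S)/\sqrt h$.

Together these give $N_t\le eS^D$. Since $N_0=1$, the tree has at most $2+(n-1)eS^D\le enS^D$ leaves.

Finally, if $\theta=(\ln\ln n/\ln n)^2$, then $h=(2+o(1))\theta\ln\ln n$. The first term of $D$ is $(\frac12+o(1))\ln n/\ln\ln n$ and the second is $O(\ln n/(\ln\ln n)^{3/2})$. ∎

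Tuning may still help greatly on a particular distribution. The theorem shows that it does not improve the leading term of the worst-case exponent.

#### 3.3.2 The ratio rule

We now let $Q$ be an arbitrary MILP with an arbitrary cutoff. At each node $u$ where it branches, B&B has finite estimates $\tilde\Delta_i^b(u)\ge0$ of the gains of the free variables, and it applies the ratio rule to them. The estimates may come from strong branching, from a few simplex iterations, or from pseudo-costs.

**Definition 3.5.** For $\alpha\ge1$, the estimates are *$\alpha$-accurate* if every estimate used in the run satisfies
$$\alpha^{-1}\tilde\Delta_i^b(u)\le\Delta_i^b(v)\le\alpha\tilde\Delta_i^b(u)$$
for every open partial assignment $v$ in which $x_i$ is free.

Exact gains are $1$-accurate on separable instances. For a coupled example, take $\varepsilon<1$ and add to the objective of Example 2.1 any concave piecewise-linear function of $x$ that is $2\varepsilon\ell_i$-Lipschitz in each $x_i$. Free variables stay at $1/2$ and each gain moves by at most $\varepsilon\ell_i$, so exact gains are $\frac{1+\varepsilon}{1-\varepsilon}$-accurate.

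**Theorem 3.6.** *On any MILP, the ratio rule with $\alpha$-accurate estimates builds a tree of size at most $nS^{\alpha^2}$. In particular, on a separable instance with any cutoff, it builds a tree of size at most $nS$.*

*Proof.* Let $\mathcal T$ be the rule's tree and let $\mathcal T^*$ be a smallest tree. For an internal node $u$ of $\mathcal T$, let $\rho(u)$ be the winning score at $u$. This score is positive. Otherwise every free variable would have a direction with zero gain at all open nodes, and following these directions would lead to an open complete assignment.

Let $V$ be the set of internal nodes of $\mathcal T$ at one depth. It suffices to prove that $|V|\le S^{\alpha^2}$, since then $|\mathcal T|\le2+(n-1)S^{\alpha^2}\le nS^{\alpha^2}$. We assign two weights to each pair consisting of a node $v\in V$ and a leaf $w$ of $\mathcal T^*$.

First fix $w$, and weight the edges of $\mathcal T$ as follows. Consider an edge that leaves $u$ and sets $x_i=b$. If $w$ fixes $x_i$, the edge has weight $1$ if it agrees with $w$ and $0$ otherwise. If $w$ does not fix $x_i$, its weight is $\exp(-\tilde\Delta_i^b(u)/\rho(u))$. Let $K(v,w)$ be the resulting weight of $v$. The weights leaving each internal node sum to $1$, so
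$$\sum_{v\in V}K(v,w)\le1.\tag{3}$$

Next fix $v$. Let $u_v$ be a node of least winning score on the path from the root to $v$, inclusive, and let $\tau=\rho(u_v)$. Consider an edge of $\mathcal T^*$ that sets $x_j=b$. If $v$ fixes $x_j$, the edge has weight $1$ if it agrees with $v$ and $0$ otherwise. If $v$ does not fix $x_j$, its weight is $\exp(-\tilde\Delta_j^b(u_v)/\tau)$. Let $M(v,w)$ be the resulting weight of $w$. Every variable that is free at $v$ was free at $u_v$ and had score at most $\tau$ there. Hence the weights leaving each internal node sum to at least $1$, and
$$\sum_wM(v,w)\ge1.\tag{4}$$

**Claim 3.7.** *For all $v$ and $w$, $K(v,w)\ge M(v,w)^{\alpha^2}$.*

*Proof of Claim 3.7.* If $v$ and $w$ disagree on a variable, both sides vanish. Otherwise, let $a=v\cap w$.

Extend $a$ to $v$ one variable at a time. Every node along the way is open, so each gain is at least $1/\alpha$ times the corresponding estimate in $K(v,w)$. Every winning score on the path to $v$ is at least $\tau$. Therefore
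$$-\ln K(v,w)\le\frac\alpha\tau(\breve c_a-\breve c_v)\le\frac\alpha\tau(\breve c_a-z).$$

Now extend $a$ toward $w$ one variable at a time, stopping at the first closed node. Such a node exists because $w$ is closed. Each step starts at an open node, so
$$\breve c_a-z\le\alpha\sum_{(j,b)\in w\setminus v}\tilde\Delta_j^b(u_v)=-\alpha\tau\ln M(v,w).$$
Combining the two inequalities proves the claim. ∎

The tree $\mathcal T^*$ has $S$ leaves. By (3), the claim, the power mean inequality, and (4),
$$S\ge\sum_w\sum_{v\in V}K(v,w)\ge\sum_{v\in V}\sum_wM(v,w)^{\alpha^2}\ge|V|\,S^{1-\alpha^2}.$$
Thus $|V|\le S^{\alpha^2}$. ∎

When arbitrary cutoffs are allowed, the factor $n$ is tight up to a constant and the exponent is tight. The proof is in Appendix A.

**Proposition 3.8.** *Consider separable instances with arbitrary cutoffs.*

1. *Every scoring rule that is a fixed function of $(\ell,r)$ builds a tree of size at least $nS/2$ on some instance, for infinitely many $n$.*
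2. *For every $\alpha\ge1$, there are instances with $S=2^{\Omega(n)}$ and $\alpha$-accurate estimates on which the ratio rule builds a tree of size at least $S^{\alpha^2}$.*

## 4 Random instances

In this section, we show that mixtures also lose on typical instances. Draw the pairs $(\ell_i,r_i)$ independently from a density on the triangle $R=\{0<\ell<r<1\}$ that is positive throughout $R$.

**Theorem 4.1.** *For every such density and every degree $k$, there is a $c>0$ such that the following holds with probability $1-e^{-\Omega(n)}$. Every score $p(\ell,r)$ that is a polynomial of degree at most $k$ builds a tree of size at least $e^{cn}S$.*

Taking $k=2$ covers all standard mixtures, even if their weights are chosen after seeing the instance.

*Proof.* Let $\phi(\lambda)=\mathbb E f_1(\lambda)$. This function is continuous and tends to $0$ as $\lambda\to\infty$. For $\lambda\le\ln2$, it equals $\lambda\,\mathbb E\ell_1$. For $\lambda=\ln2+\delta$, we have $\ln\zeta_1(\lambda)\ge\ln2-\lambda r_1\ge-\delta$, and $\ln\zeta_1(\lambda)$ is negative only if $r_1>(\ln2)/\lambda$. Hence
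$$\phi(\ln2+\delta)\ge\phi(\ln2)+\delta\,(\mathbb E\ell_1-o(1))\quad\text{as }\delta\downarrow0.$$
It follows that $\phi$ has a maximizer $\lambda^*>\ln2$. Let $\zeta(\ell,r)=e^{-\lambda^*\ell}+e^{-\lambda^*r}$. The curve $\zeta=1$ meets the diagonal at $(\ln2)/\lambda^*<1$, so it has an arc inside $R$.

**Claim 4.2.** *There are finitely many closed discs in $R$ such that every nonzero polynomial $q$ of degree at most $k$ satisfies $q\ln\zeta>0$ throughout one of them. The function $\ln\zeta$ vanishes on none of the discs.*

*Proof of Claim 4.2.* Suppose $q\ln\zeta\le0$ on all of $R$. Since $\ln\zeta$ changes sign across the arc, $q$ vanishes on the arc. By analyticity, $q(\ell,\psi(\ell))=0$ for all $\ell>0$, where $\psi(\ell)=-\ln(1-e^{-\lambda^*\ell})/\lambda^*$. Write $q=r^j(q_0(\ell)+rq_1(\ell,r))$ with $q_0$ a nonzero polynomial. The function $\psi$ is positive and decays exponentially, so $q_0(\ell)\to0$ as $\ell\to\infty$. This is impossible.

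Thus each $q$ has a closed disc on which $q\ln\zeta>0$, and the same disc works for all nearby polynomials. The claim follows from compactness of the unit sphere of polynomials. ∎

By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ each disc contains $\Omega(n)$ of the first $\lfloor n/2\rfloor$ pairs and $\Omega(n)$ of the remaining pairs. Assume this event holds.

The score $p$ branches in a fixed order. Let $P^*=\{i:\zeta_i(\lambda^*)<1\}$. By Lemma 3.1, some prefix $P$ of the order satisfies
$$\ln|\mathcal T|\ge\lambda^*G+\sum_{i\in P}\ln\zeta_i(\lambda^*)=F(\lambda^*)+\sum_{i\in P\triangle P^*}|\ln\zeta_i(\lambda^*)|.$$

If $p$ is nonconstant, let $\tau$ be the last score in $P$ and apply the claim to $q=p-\tau$. Every pair in the resulting disc belongs to $P\triangle P^*$. If $p$ is constant, then $P$ either contains the first half of the indices or misses the second half, and we use the disc for $q=1$ or $q=-1$, respectively. In all cases, $\ln|\mathcal T|\ge F(\lambda^*)+c'n$ for a constant $c'>0$ that does not depend on $p$.

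It remains to compare $F(\lambda^*)$ with $\sup F$. Choose $\Lambda>\lambda^*$ with $\mathbb E\ln(1+e^{-\Lambda d_1})\le\phi(\lambda^*)$. Each $f_i$ is $1$-Lipschitz, takes values in $[0,\ln2]$, and is at most $\ln(1+e^{-\Lambda d_i})$ beyond $\Lambda$. Apply Hoeffding's inequality to these last terms and at each point of a sufficiently fine fixed grid in $(0,\Lambda]$ that contains $\lambda^*$. This gives $\sup F\le F(\lambda^*)+c'n/2$ with probability $1-e^{-\Omega(n)}$. Since $S\le(n+1)e^{\sup F}$, the theorem holds with $c=c'/3$. ∎

## 5 Blocks with many variables

We next consider a setting in which gains change arbitrarily during the search. Let $Q$ consist of MILPs $Q_1,\dots,Q_k$ on disjoint variables, with their objectives added. For each block, fix a branching tree $U_i$ whose leaves are LP-integral or infeasible. An *interleaving* is a B&B tree for $Q$ whose nodes are tuples $(s_1,\dots,s_k)$ with $s_i\in U_i$, and in which each branching replaces one $s_i$ by its two children. Let $S_U$ be the minimum size of an interleaving, and let $N$ be the total number of internal nodes of the trees $U_i$.

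For example, suppose each block is a knapsack problem, and fix an optimal LP vertex for each of its subproblems. Such a vertex has at most one fractional variable. Branching on it defines $U_i$, and the interleavings are then exactly the trees that branch on fractional variables.

A tuple is open exactly when its total gain is less than $G$. We may assume that all edge gains are positive and finite: replacing infinite gains by $G$ and adding a sufficiently small $\varepsilon>0$ to every gain leaves the open tuples unchanged.

By a *subtree* at $s$ we mean a tree obtained from $s$ by expanding some nodes into both of their children in $U_i$. For a subtree $U$ with at least one branching, let $\rho(U)$ solve $\sum e^{-g/\rho}=1$, where $g$ ranges over the total gains from $s$ to the leaves of $U$. The *index* $\rho(s)$ is the maximum of $\rho(U)$ over these subtrees. Let $\bar\rho(s)$ be the least index on the path from the root of $U_i$ to $s$. Among the blocks not yet at a leaf, the *index rule* advances the one with the largest $\bar\rho(s_i)$, with ties going to the smallest $i$.

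**Theorem 5.1.** *The index rule builds a tree of size at most $NS_U+1$.*

For blocks of bounded size, $N=O(n)$.

*Proof.* Fix an internal node $s$ of some $U_i$. We show that the rule branches on $s$ at no more than $S_U$ tuples. Let $\lambda=1/\bar\rho(s)$.

For each node $t$ of a block tree, let $W(t)$ be the minimum of $\sum e^{-\lambda g}$ over all subtrees at $t$, including the trivial one. At a leaf, $W(t)=1$. At an internal node with children $t^0,t^1$ and gains $\Delta^0,\Delta^1$,
$$W(t)=\min\{1,C(t)\},\qquad C(t)=e^{-\lambda\Delta^0}W(t^0)+e^{-\lambda\Delta^1}W(t^1).$$
Since $C(t)$ is the minimum over nontrivial subtrees, $W(t)=C(t)$ if $\rho(t)\ge1/\lambda$, and $W(t)=1$ if $\rho(t)\le1/\lambda$. Let $W_0$ be the product of $W$ over the $k$ roots.

Grow a smallest interleaving one branching at a time. The sum of $e^{-\lambda g}\prod_jW(s_j)$ over its current leaves starts at $W_0$ and never decreases. At the end, every term is at most $e^{-\lambda G}$. Hence
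$$W_0\le S_Ue^{-\lambda G}.\tag{5}$$

For $j<i$, let $U_j'$ be the subtree at the root of $U_j$ that expands exactly the internal nodes with $\bar\rho\ge1/\lambda$. For $j\ge i$, expand exactly those with $\bar\rho>1/\lambda$. Every expanded node has $W=C$. Every leaf of $U_j'$ either is a leaf of $U_j$ or has index at most $1/\lambda$, so it has $W=1$. The sum of $e^{-\lambda g}$ over all tuples of leaves of $U_1',\dots,U_k'$ therefore equals $W_0$. By (5), at most $S_U$ of these tuples are open.

Suppose the rule branches on $s_i=s$ at the tuple $(s_1,\dots,s_k)$, and let $j\ne i$. Since $s$ is selected, $s_j$ is not expanded in $U_j'$. Each proper ancestor of $s_j$ was previously selected over $s$ or over an ancestor of $s$. As $\bar\rho$ is nonincreasing along paths, each such ancestor is expanded in $U_j'$. Thus $s_j$ is a leaf of $U_j'$.

The node $s$ lies at or below a unique leaf of $U_i'$. Replacing $s$ by that leaf maps the tuples at which the rule branches on $s$ injectively into the open tuples counted above. Summing over $s$ gives at most $NS_U$ internal nodes. ∎

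## 6 Conclusions and broader applicability

We determined how far the best linear scoring rule can be from the smallest tree when its gain information is perfect. The loss is superpolynomial, and neither retuning at each node nor mixing in the other standard rules removes it. The ratio rule reduces it to a factor $n$. This rule is path-wise in the sense of Balcan et al. [2018], so it can serve as one of the rules being mixed under their sample complexity guarantees.

The upper bounds rely on stable gains or block structure, and we make no claim about their strength on benchmark instances. Two questions remain open: whether the constant for standard mixtures is $1/3$, $1/2$, or something in between, and how Theorem 5.1 changes when the trees within the blocks must also be chosen.

## References

- T. Achterberg. SCIP: solving constraint integer programs. *Mathematical Programming Computation*, 2009.
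- D. Anderson, P. Le Bodic, and K. Morgan. Further results on an abstract model for branching and its application to mixed-integer programming. *Mathematical Programming*, 2021. arXiv:1909.01472.
- M.-F. Balcan, T. Dick, T. Sandholm, and E. Vitercik. Learning to branch. *ICML*, 2018. arXiv:1803.10150.
- M.-F. Balcan, S. Prasad, T. Sandholm, and E. Vitercik. Improved sample complexity bounds for branch-and-cut. *CP*, 2022. arXiv:2111.11207.
- H. Cheng and A. Basu. Generalization guarantees for learning branch-and-cut policies in integer programming. arXiv:2505.11636, 2025.
- H. Cheng and A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249, 2026.
- E. Denardo, H. Park, and U. Rothblum. Risk-sensitive and risk-neutral multiarmed bandits. *Mathematics of Operations Research*, 2007.
- S. Dey, Y. Dubey, M. Molinaro, and P. Shah. A theoretical and computational analysis of full strong-branching. *Mathematical Programming*, 2024. arXiv:2110.10754.
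- A. Gilpin and T. Sandholm. Information-theoretic approaches to branching in search. *Discrete Optimization*, 2011.
- J. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 1979.
- O. Kullmann. Fundaments of branching heuristics. In *Handbook of Satisfiability*, 2009.
- P. Le Bodic and G. Nemhauser. An abstract model for branching and its application to mixed integer programming. *Mathematical Programming*, 2017. arXiv:1511.01818.
- J. Linderoth and M. Savelsbergh. A computational study of search strategies for mixed integer programming. *INFORMS Journal on Computing*, 1999.
- C. Shannon. A mathematical theory of communication. *Bell System Technical Journal*, 1948.
- D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
- R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 1992.

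## A Proofs from Section 3

**Notation.** Let $L=\ln n$. We describe a variable by $\ell$ and $d=r-\ell$. Its term in (1) satisfies $f(\lambda)\le\min\{\lambda\ell,e^{-\lambda d}\}$. Splitting at $\lambda=1$ and at $\lambda=\ln(d/\ell)/d$, respectively, gives two bounds that hold for all $\lambda$:
$$f(\lambda)\le\ell\quad\text{if }\ell=e^{-d},\tag{6}$$
$$f(\lambda)\le\frac\ell d\ln\frac d\ell\quad\text{if }d/\ell\ge e.\tag{7}$$
When $G=\sum_i\ell_i$, a node is open exactly when the sum of $d_i$ over its variables set to $1$ is less than the sum of $\ell_i$ over its free variables.

*Proof of Theorem 3.2.* Let $a=k\ln L$ and $\varepsilon=(\ln L)^{-1/4}$. The instance has the following variables, indexed in the order shown.

| Type | Number | $\ell$ | $d$ |
|---|---|---|---|
| A | $n_A=n-n_B-n_C$ | $n^{-2}$ | $(1+\varepsilon)a$ |
| B | $n_B=\lceil2sL/a\rceil$ | $5/(\varepsilon L)^2$ | $\varepsilon s/n_B$ |
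| C | $n_C=\lfloor sL^k\rfloor+1$ | $L^{-k}=e^{-a}$ | $a$ |

We have $n_A=(1-o(1))n$, $d_B=(1-o(1))\varepsilon a/(2L)$, and $s<n_C\ell_C\le s+1$.

**The smallest tree.** By (6), type C contributes at most $s+1$ to $F(\lambda)$. By (7), type A contributes $O(L/n)$. Since $\varepsilon^3a=k/\varepsilon$, we have $d_B/\ell_B=\Theta(L/\varepsilon)$. So by (7), type B contributes $O(n_B\varepsilon(\ln L)/L)=O(\varepsilon s)$. Lemma 3.1 now gives $S\le ne^{(1+o(1))s}$.

**Type C is dominated.** Let $\delta=\varepsilon/2$. For large $n$,
$$\delta\ell_B=\frac5{2\varepsilon L^2}>\ell_C\qquad\text{and}\qquad(1-\delta)r_A\ge\left(1+\frac\varepsilon4\right)a>r_C.$$
If $k=3$, then also
$$\delta\ell_Br_B\ge\left(\frac54-o(1)\right)\frac a{L^3}>\ell_Cr_C.$$

Up to a term common to all free variables, the score at a node is $p=\mu_1\ell+\mu_2r+\mu_3\ell r$. The weights are nonnegative, and $\mu_3=0$ if $k=2$. If some weight is positive, the inequalities above give $(1-\delta)p(A)+\delta p(B)>p(C)$. If all three are zero, the free variable of smallest index is chosen. In either case, type C is never selected while both A and B have a free variable.

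**The mixture's tree.** Let $m=\lfloor(1-\varepsilon)s/d_A\rfloor=(1-o(1))s/a$. Let $X$ be the set of assignments to all variables of types A and B with exactly $m$ ones of type A. Then $|X|=\binom{n_A}m2^{n_B}$. Each such assignment is open, because $md_A+n_Bd_B\le s<n_C\ell_C$.

Follow an assignment in $X$ down $\mathcal T$ until the first node at which all of A or all of B is fixed. Up to that point, the tree branches only on A and B and every node is open, so this stopping node exists. No stopping node is an ancestor of another. Each is reached by at most $\max\{\binom{n_A}m,2^{n_B}\}$ members of $X$. Therefore
$$|\mathcal T|\ge\min\left\{\binom{n_A}m,2^{n_B}\right\}\ge\min\left\{\left(\frac{n_A}m\right)^m,2^{n_B}\right\}\ge e^{(1-o(1))sL/a},$$
where we used $m\le L^2$. Since $a=k\ln L$, this is the stated bound. ∎

*Proof of Theorem 3.3.* For part 1, let $\nu=\max\{\mu,1/2\}$ and $h=H(\nu)$. Take $\lfloor s/\ell_0\rfloor+1$ variables with gains $\ell_0=\ln\frac1\nu$ and $r_0=\ln\frac1{1-\nu}$. Each has linear score $h$. Since $\ln(1+e^{-(r_0-\ell_0)})=\ell_0$, each has $f(\lambda)\le\ell_0$ for all $\lambda$. Give the other $n'=(1-o(1))n$ variables $\ell=n^{-2}$ and $d=h/(1-\mu)$. By (7), $\sup F\le s+O(1)$, and Lemma 3.1 gives the bound on $S$.

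These $n'$ variables have score $h+n^{-2}$, so the rule branches on them first. Every assignment to them with $m=\lfloor s(1-\mu)/h\rfloor$ ones is open. The tree therefore has size at least $\binom{n'}m=e^{(1-o(1))mL}$.

For part 2, let $q=\lceil n^{0.3}\rceil$. Take $q$ variables with $\ell=1/(4q^2)$ and $d=1/(4q)$, and $n-q$ variables with $\ell=1/n$ and $d=L$. By (6) and (7), $\sup F\le1+\ln q$, so $S\le1+enq\le n^2$. For large $n$, the first $q$ variables have both the larger $\ell$ and the larger $\ell r$, so both rules branch on them first. All $2^q$ assignments to them are open, because $1/4<(n-q)/n$. ∎

*Proof of Proposition 3.8.* For part 1, let $m$ be a large integer and compare the gain pairs $X=(1/m,m)$ and $Y=(1,1)$.

If $X$ scores at least as high as $Y$, take $m-1$ copies of $X$ followed by one copy of $Y$, with $G=1$. Then $n=m$ and $S=2$, while the rule builds $n+1$ leaves.

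Otherwise, take $m$ copies of $Y$ and $m^2$ copies of $X$, with $G=m$. Branching only on copies of $X$ shows that $S\le m^2+1$. The rule builds $2^m$ leaves, which exceeds $nS/2$ for large $m$.

For part 2, take $\lceil\alpha^2m\rceil$ variables with gains $(1/\alpha,1/\alpha)$ followed by $m$ variables with gains $(\alpha,\alpha)$. Let $G=\alpha m$ and let every estimate equal $1$. Then $S=2^m$, while the rule branches on the first group and builds at least $2^{\alpha^2m}$ leaves. ∎
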